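# From stable classes to stable random classes: ladders and Hilbert's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much order can be created by averaging concept classes that encode little order. Suppose that every class in a measurable family has Littlestone dimension at most $d$. Known results bound the threshold dimension of its expectation class, at gap $\gamma$, by $\exp(O(d/\gamma^2))$. We show that the worst case is $\exp(\Theta(d/\gamma))$ when the dual classes also have dimension at most $d$. With no assumption on the duals, the exponent grows by at most a factor $O(\log(2/\gamma))$. The reason is that Littlestone classes satisfy Hilbert's inequality: $\sum_{i\ne j}h_j(x_i)/(i-j)=O(N)$ for any $N$ points and $N$ concepts. This inequality characterizes online learnability of concept classes. We extend the results to real-valued classes, and show that the distribution class of a single Littlestone class has threshold dimension only polynomial in $1/\gamma$.

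## 1 Introduction

Online learnability of a concept class can be described by either of two forbidden configurations. One is a deep binary tree, measured by the Littlestone dimension. The other is a long linear order, or *ladder*, measured by the threshold dimension. Model theorists call a class without long ladders *stable*.

Anderson and Benedikt (2025) study learnability of the *expectation class* of a measurable family of classes, obtained by drawing a class at random and averaging its values. They give two proofs that agnostic online learnability passes to this class. The first is quantitative, and uses sequential Rademacher width. The second uses the theorem that averaging preserves stability (Ben Yaacov and Keisler, 2009; Ben Yaacov, 2013), and gives no bound. This suggests a question: *how long can a ladder in an expectation class be?*

The first proof gives an estimate. If the members of the family have Littlestone dimension at most $d$, the expectation class has sequential Rademacher width $O(\sqrt{dT})$ over $T$ rounds. Its trees with gap $\gamma$ therefore have depth $O(d/\gamma^2)$, and binary search bounds its threshold dimension by $\exp(O(d/\gamma^2))$. Trees of depth $\Omega(1/\gamma^2)$ do occur, already for $d=1$, so this route cannot give a better power of $\gamma$.

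We show that the right power for ladders is $1/\gamma$. For inner products of unit vectors, this is a classical consequence of Hilbert's inequality. That argument does not cover Littlestone classes, which need not have bounded inner product representations. For example, the lines of a projective plane of order $q$ have Littlestone dimension $2$, but their incidence matrix has factorization norm of order $\sqrt q$. Our main tool is that Littlestone classes satisfy Hilbert's inequality nonetheless.

**Contributions: a Hilbert inequality and bounds on ladders.** If a concept class and its dual have Littlestone dimension at most $d\geq1$, we prove that all points $x_1,\dots,x_N$ and concepts $h_1,\dots,h_N$ satisfy
$$\Big|\sum_{i\ne j}\frac{h_j(x_i)}{i-j}\Big|\le C\,d\,N .$$
The sum is linear in the class, so the bound passes to expectations. Theorem 3 gives the general form, which allows unequal dimensions and real values. Table 1 lists the resulting bounds.

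| Statistical class | Assumption on the base classes | Via Rademacher width | Worst case, this paper |
|---|---|---|---|
| Expectation | Littlestone and dual dimension $\le d$ | $\exp O(d/\gamma^2)$ | $\exp\Theta(d/\gamma)$ (Thm. 1) |
| Expectation | Littlestone dimension $\le d$ | $\exp O(d/\gamma^2)$ | $\exp\tilde\Theta(d/\gamma)$, and $\exp\Theta_d(1/\gamma)$ (Thm. 1) |
| Expectation | Primal and dual $\mathrm{sfat}_\epsilon=O(\epsilon^{-p})$ | $\exp\tilde O(\gamma^{-\max(2,p)})$ | $\exp\tilde\Theta(\gamma^{-\max(1,p)})$ (Thm. 10) |
| Distribution | Littlestone dimension $d$, dual dimension $\le d^*$ | $\exp O(d/\gamma^2)$ | $\Theta_{d^*}(\gamma^{-d^*})$ (Prop. 11) |

*Table 1: Threshold dimension at gap $\gamma$. Tildes hide powers of $\log(2/\gamma)$. Subscripts mark the dependence of constants on a dimension.*

**Organization.** Section 2 fixes notation. Section 3 states the main theorems and derives the ladder bound from the Hilbert inequality, which is proved in Section 4. Section 5 treats real-valued families and distribution classes. Earlier work is discussed in Section 6, and open questions in Section 7.

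## 2 Preliminaries

Results taken from the literature are labelled as facts. The letters $C,C_1$ denote absolute constants, which may change between occurrences. Logarithms are natural unless a base is shown.

**Hypothesis classes and statistical classes.** A *hypothesis class* is a function $\mathcal H:X\times Y\to[0,1]$, viewed as the family of hypotheses $h_y=\mathcal H(\cdot,y)$. Its *dual* $\mathcal H^*$ exchanges $X$ and $Y$. A *concept class* takes values in $\{0,1\}$.

A *measurable family* $\mathcal F=(\mathcal H_\omega)$ consists of classes on the same $X\times Y$, indexed by a probability space, with each $\omega\mapsto\mathcal H_\omega(x,y)$ measurable. Its *expectation class* is
$$\mathbb E\mathcal F(x,y)=\mathbb E_\omega\,\mathcal H_\omega(x,y).$$
We only use finitely many entries at a time, so no further measurability is needed. The *distribution class* $\mathrm{Distr}_{\mathcal H}$ consists of the functions $x\mapsto\int\mathcal H(x,y)\,d\mu(y)$, for probability measures $\mu$ making every $\mathcal H(x,\cdot)$ measurable.

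**Trees.** Take a complete binary tree whose internal nodes carry pairs $(x,s)\in X\times\mathbb R$. It is *$\epsilon$-shattered* if every branch has a hypothesis $h$ with $h(x)\le s-\epsilon/2$ at its left turns and $h(x)\ge s+\epsilon/2$ at its right turns. The *sequential fat-shattering dimension* $\mathrm{sfat}_\epsilon(\mathcal H)$ is the supremum of the depths of such trees, with $\mathrm{sfat}_\epsilon(\emptyset)=-1$. For a concept class and $0<\epsilon\le1$, it is the *Littlestone dimension*, which equals the optimal mistake bound (Littlestone, 1988). The *dual dimension* of a concept class is the Littlestone dimension of its dual.

Restricting $X$ or $Y$ does not increase $\mathrm{sfat}_\epsilon$, and a class of $N$ hypotheses has $\mathrm{sfat}_\epsilon\le\log_2N$. Suppose $V_0,V_1$ are nonempty subsets of a finite class $V$, and some $x$ satisfies $h_1(x)-h_0(x)\ge\epsilon$ for all $h_0\in V_0$ and $h_1\in V_1$. Joining two trees below $x$ gives
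$$\mathrm{sfat}_\epsilon(V)\ge1+\min\{\mathrm{sfat}_\epsilon(V_0),\mathrm{sfat}_\epsilon(V_1)\}.\tag{1}$$

**Ladders.** For $r<s$, the *threshold dimension* $\mathrm{Thr}_{r,s}(\mathcal H)$ is the supremum of the $N$ for which there are points $x_1,\dots,x_N$ and hypotheses $h_1,\dots,h_N$ with
$$h_j(x_i)\ge s\quad\text{and}\quad h_i(x_j)\le r\qquad\text{whenever }i>j.$$
If we require only $h_j(x_i)-h_i(x_j)\ge\gamma$ for $i>j$, we speak of a *$\gamma$-ladder*. We write $\mathrm{Lad}_\gamma(\mathcal H)$ for the supremum of their lengths, so that $\mathrm{Thr}_{r,r+\gamma}\le\mathrm{Lad}_\gamma$. Reversing the indices shows that both quantities are unchanged by duality. Throughout, $0<\gamma\le1$.

**Fact 1** (Shelah and Hodges; see Hodges, 1981; Chase and Freitag, 2019; Conant and Terry, 2026a). *For a concept class, the following are equivalent: online learnability, finite Littlestone dimension, finite dual dimension, and finite $\mathrm{Thr}_{0,1}$. The dual dimension is bounded by a function of the Littlestone dimension.*

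The next fact is used only in Corollary 5.

**Fact 2** (*A polynomial bound on Shelah 2-rank*, 2026). *A concept class with threshold dimension less than $k$ has Littlestone dimension $O(k^6)$.*

## 3 Ladders in expectation classes

Our first main result answers the question for families of concept classes.

**Theorem 1.** *Let $d\ge1$. If every member of a measurable family $\mathcal F$ of concept classes has Littlestone dimension at most $d$ and dual dimension at most $d^*$, then*
$$\log\mathrm{Lad}_\gamma(\mathbb E\mathcal F)\le C\cdot\frac d\gamma\cdot\log\Big(2+\min\Big\{\frac{d^*}d,\frac1\gamma\Big\}\Big).$$
*For all $d$ and $\gamma$, there is a family with both dimensions at most $d$ and $\mathrm{Thr}_{0,\gamma}(\mathbb E\mathcal F)\ge2^{d\lfloor1/\gamma\rfloor}$.*

The following example proves the lower bound.

**Example 3.1.** Take disjoint linearly ordered blocks, each of size at most $2^d$. Assign to each $y$ the concept consisting of the larger elements of its block. We call this a *union of orders*. Each point lies in fewer than $2^d$ concepts, whereas the root of a shattered tree of depth $n\geq 1$ lies in at least $2^{n-1}$. So the Littlestone dimension is at most $d$. The dual is again a union of orders, and obeys the same bound.

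Let $L=\lfloor1/\gamma\rfloor$, and order $X=Y=\{0,\dots,2^d-1\}^L$ lexicographically. Choose $\omega\in\{1,\dots,L\}$ uniformly. Put $\mathcal H_\omega(x,y)=1$ exactly when $x$ and $y$ agree before position $\omega$ and $x_\omega>y_\omega$. Up to repeated points and concepts, each $\mathcal H_\omega$ is a union of orders with blocks of size $2^d$. The expectation is $1/L\ge\gamma$ if $x>y$, and is $0$ otherwise.

Trees in an expectation class behave differently.

**Example 3.2.** Let $n$ be odd, $X=\{1,\dots,n\}$ and $Y=\{\pm1\}^n$. For uniform $\omega\in\{\pm1\}^n$, put $\mathcal H_\omega(x,y)=1$ exactly when $\omega_x=\operatorname{sign}\langle\omega,y\rangle$. Each $\mathcal H_\omega$ and its dual have at most two distinct concepts. The expectation is $\frac12+\frac12p_ny_x$, where $p_n=\Theta(n^{-1/2})$ is the probability that $n-1$ random signs sum to zero. Thus $\mathrm{sfat}_\gamma(\mathbb E\mathcal F)$ can be of order $\gamma^{-2}$ with $d=d^*=1$.

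### 3.1 The Hilbert constant of a class

To bound ladders, we replace Rademacher width by another quantity that does not increase under averaging.

**Definition** (Hilbert constant). Let
$$\mathrm{Hil}(\mathcal H)=\sup\frac1N\Big|\sum_{i\ne j}\frac{\mathcal H(x_i,y_j)}{i-j}\Big|,$$
where the supremum is over all $N\geq 1$, all $x_1,\dots,x_N\in X$ and all $y_1,\dots,y_N\in Y$.

**Lemma 2** (Expectations and ladders). *For a measurable family, $\mathrm{Hil}(\mathbb E\mathcal F)\le\sup_\omega\mathrm{Hil}(\mathcal H_\omega)$. If $\mathcal H$ has a $\gamma$-ladder of length $N$, then $\mathrm{Hil}(\mathcal H)\ge\gamma(\log N-1)$.*

*Proof.* The first claim is linearity of expectation. For the second, pair the term $(i,j)$ with the term $(j,i)$. The sum along the ladder is then at least $\gamma\sum_{n=1}^N(N-n)/n\ge\gamma N(\log N-1)$. ∎

For integers $k,m\ge0$, put
$$e_k=(k+1)\,\mathrm{sfat}_{2^{-k}}(\mathcal H),\qquad e_k^*=(k+1)\,\mathrm{sfat}_{2^{-k}}(\mathcal H^*),$$
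$$K_m(\mathcal H)=1+e_m+\sum_{k\ge m}2^{-k}(e_k+e_k^*).$$

**Theorem 3** (Hilbert's inequality for stable classes). *Every hypothesis class satisfies $\mathrm{Hil}(\mathcal H)\le C\,K_m(\mathcal H)$ for all $m\ge0$. In particular, a concept class with Littlestone dimension at most $d\ge1$ and dual dimension at most $d^*$ satisfies*
$$\mathrm{Hil}(\mathcal H)\le C\,d\log(2+d^*/d).$$

The first statement is proved in Section 4. To deduce the second, take $m=\lceil\log_2(1+d^*/d)\rceil$, so that $2^{-m}(d+d^*)\le d$. Since
$$\sum_{k\ge m}(k+1)2^{-k}=(m+2)2^{1-m},\tag{2}$$
we get $K_m\le1+(3m+5)d$.

### 3.2 Proof of Theorem 1

Take a $\gamma$-ladder of length $N$ in $\mathbb E\mathcal F$. Restrict every $\mathcal H_\omega$ to the points and parameters of this ladder. The dual dimensions are now at most $\min\{d^*,\log_2N\}$. Lemma 2 and Theorem 3 give
$$\log N\le C_1\,\frac d\gamma\,\log\Big(2+\frac{\min\{d^*,\log_2N\}}d\Big),$$
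where we may assume $C_1\ge1$. This proves the bound involving $d^*/d$.

For the other bound, put $t=(\log N)/d$, so that $t\le(C_1/\gamma)\log(2+2t)$. Apply $\log z\le\log A+z/A$ with $z=2+2t$ and $A=4C_1/\gamma$. This gives
$$t\le\frac{C_1}\gamma\log\frac{4C_1}\gamma+\frac{1+t}2,$$
and hence $t\le C\gamma^{-1}\log(2+1/\gamma)$. The lower bound is Example 3.1. ∎

We record two further consequences.

**Corollary 4.** *A concept class is online learnable if and only if its Hilbert constant is finite.*

*Proof.* An online learnable class has both dimensions finite by Fact 1, so Theorem 3 applies. Conversely, Lemma 2 gives $\mathrm{Thr}_{0,1}\le\exp(1+\mathrm{Hil})$, and Fact 1 applies again. ∎

**Corollary 5.** *If every member of a measurable family $\mathcal F$ of concept classes has $\mathrm{Thr}_{0,1}\le k$, then $\mathrm{Lad}_\gamma(\mathbb E\mathcal F)\le\exp(Ck^6/\gamma)$.*

*Proof.* Apply Fact 2 to each member and to its dual. Then use Theorem 1 with $d=d^*=O(k^6)$. ∎

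## 4 Proof of the Hilbert inequality

Fix $\mathcal H$ and $m$ with $K=K_m(\mathcal H)$ finite, and write $S=\sum_{k\ge m}2^{-k}(e_k+e_k^*)$. An *arrangement* of $\mathcal H$ is a function
$$F(u,v)=\mathcal H(x(u),y(v)),\qquad u,v\in[0,1),$$
where $x(\cdot)$ and $y(\cdot)$ are step functions with finitely many steps.

The *triadic intervals* are obtained from $[0,1)$ by repeated division into thirds. Such an interval $I$ has length $|I|$ and thirds $I_0,I_1,I_2$, from left to right. When working at $I$, norms and inner products are those of $L^2$ for the uniform probability measure on $I$ or on $I\times I$. Put
$$\varphi_a=3\cdot\mathbf 1_{I_a}-1\ \text{ on }I,\qquad\Delta_I=\max_{a,b}|\langle F,\varphi_a\otimes\varphi_b\rangle|.$$
The nine means of $F$ on the blocks $I_a\times I_b$ form a table. The number $\Delta_I$ measures how far this table is from being the sum of a row function and a column function.

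**Proposition 6.** *Every arrangement of $\mathcal H$ satisfies $\sum_I|I|\,\Delta_I\le CK$, where the sum is over all triadic intervals.*

Each generation of intervals has total length one. The proposition therefore says that only $O(K)$ generations can contribute a constant amount. We prove it in the next two subsections, and then deduce Theorem 3 by averaging over grids.

### 4.1 Partitions with bounded total entropy

At each interval, we want a partition on whose cells every function $F(u,\cdot)$ is nearly constant. Building a new partition each time would incur a cost in every generation. Instead we inherit the partition of the parent, and refine it only when an online learner is making many mistakes. A single mistake bound then pays for all the generations.

**Lemma 7** (Lazy refinement). *Each triadic $I$ has finite partitions $P_{I,k}$, for $k\ge m$, with $P_{I,k+1}$ refining $P_{I,k}$, whose conditional expectation operators $\Pi_{I,k}$ on $L^2(I)$ satisfy the following.*

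*(a) For every $u\in[0,1)$, we have $\|F(u,\cdot)-\Pi_{I,k}F(u,\cdot)\|\le3\cdot2^{-k}$.*

*(b) The numbers $\chi_{I,k}=\big(\sum_a\|\Pi_{I,k}\varphi_a\|^2\big)^{1/2}$ satisfy*
$$\sum_I|I|\,\chi_{I,k}^2\le54\sum_{l=m}^ke_l.$$

*Proof.* We run a separate process for each level $l\ge m$. Fix $l$ and put $\epsilon=2^{-l}$.

*Predictions.* The *bin* of $z\in[0,1]$ is $\lfloor z/\epsilon\rfloor$. There are at most $2/\epsilon$ bins. Let $Y_0$ be the finite set of values of $y(\cdot)$, and identify its subsets with subclasses of $\mathcal H$. For $V\subseteq Y_0$, let $V(u,t)$ consist of the $y\in V$ for which $\mathcal H(x(u),y)$ has bin $t$. For nonempty $V$, let $t(V,u)$ be the least bin maximizing $\mathrm{sfat}_\epsilon(V(u,t))$. Values in bins at distance at least two differ by more than $\epsilon$. So (1) gives
$$|t-t(V,u)|\ge2\quad\Longrightarrow\quad\mathrm{sfat}_\epsilon(V(u,t))<\mathrm{sfat}_\epsilon(V).\tag{3}$$

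*Queries.* Each $v\in[0,1)$ carries a set $V_v$ containing $y(v)$, initially $Y_0$. Say that $v$ is *wrong about* $u$ if the bin of $F(u,v)$ differs from $t(V_v,u)$ by at least two.

Visit the triadic intervals generation by generation. At $I$, repeat the following step for as long as possible. Choose $u\in[0,1)$ such that the proportion $p$ of $v\in I$ that are wrong about $u$ is at least $\epsilon^2$, and *query* $u$. Every $v\in I$ that is wrong answers with the bin $t$ of $F(u,v)$, and replaces $V_v$ by $V_v(u,t)$. Every other $v\in I$ answers $\star$ and keeps its set.

By (3), each $v$ is updated at most $\mathrm{sfat}_\epsilon(\mathcal H)$ times during the whole process. Hence the loop stops at each $I$, and
$$\sum_I|I|\sum_{\text{queries at }I}p\le\mathrm{sfat}_\epsilon(\mathcal H).$$
For uniform $v\in I$, the Shannon entropy of the answer to one query is at most
$$p\log\frac1p+(1-p)\log\frac1{1-p}+p\log\frac2\epsilon\le p\Big(1+\log\frac2{\epsilon^3}\Big)\le3(l+1)p.$$
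Consequently,
$$\sum_I|I|\sum_{\text{level-}l\text{ queries at }I}\mathrm{Ent}(\text{answer})\le3e_l.\tag{4}$$

*The partitions.* Put two elements of $I$ in the same cell of $P_{I,k}$ if they gave the same answers to all queries of levels $m,\dots,k$ made at $I$ or at its ancestors.

To prove (a), consider the level-$k$ process just after it finishes with $I$, and let $\epsilon=2^{-k}$. The function $v\mapsto\epsilon\,t(V_v,u)$ takes values in $[0,1]$ and is constant on the cells of $P_{I,k}$. It is within $2\epsilon$ of $F(u,v)$ outside a proportion $\epsilon^2$ of $I$. Its distance from $F(u,\cdot)$ is thus at most $\sqrt5\,\epsilon$. The orthogonal projection is at least as close.

To prove (b), fix $k$. Let $E(I)$ be the entropy of $P_{I,k}$ under the uniform measure on $I$. Let $E^-(I)$ be the entropy, under the same measure, of the parent's partition restricted to $I$, with $E^-([0,1))=0$. By subadditivity of entropy and (4),
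$$\sum_I|I|\big(E(I)-E^-(I)\big)\le3\sum_{l=m}^ke_l.\tag{5}$$
All terms on the left are nonnegative.

The function $\rho_a=1+\Pi_{I,k}\varphi_a$ has mean one and takes values in $[0,3]$. On a cell, its value is the relative measure of that cell in $I_a$, divided by its relative measure in $I$. For $0\le\rho\le3$, Taylor's theorem gives $\rho\log\rho\ge(\rho-1)+(\rho-1)^2/6$. Therefore
$$E(I)-\frac13\sum_aE^-(I_a)=\frac13\sum_a\mathbb E_I[\rho_a\log\rho_a]\ge\frac{\chi_{I,k}^2}{18}.$$
Multiply by $|I|$ and sum over the first $n$ generations. Since $|I_a|=|I|/3$ and entropies are nonnegative, the resulting left side is at most the sum in (5). Letting $n\to\infty$ proves (b). ∎

### 4.2 Chaining in both variables

The transpose of $F$ is an arrangement of $\mathcal H^*$. Applying Lemma 7 to it gives operators $\Pi^*_{I,k}$ and numbers $\chi^*_{I,k}$. On functions of $(u,v)\in I\times I$, we let $\Pi_{I,k}$ act on $v$ and $\Pi^*_{I,k}$ act on $u$. Define
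$$R_I=\sum_{k\ge m}2^{-k}\chi^*_{I,k+1}\chi_{I,k+1}.$$
By Lemma 7(b) and $2\chi^*\chi\le(\chi^*)^2+\chi^2$,
$$\sum_I|I|\,R_I\le27\sum_{k\ge m}2^{-k}\sum_{l=m}^{k+1}(e_l+e_l^*)\le108\,S.\tag{6}$$
We omit the subscript $I$ from the operators when the interval is fixed.

**Lemma 8** (Chaining). *Suppose $A\in L^2(I\times I)$ satisfies*
$$\|A-\Pi_kA\|+\|A-\Pi_k^*A\|\le\beta2^{-k}\qquad\text{for all }k\ge m.$$
*Put $A_a(v)=\mathbb E_{u\in I}[\varphi_a(u)A(u,v)]$. Then, for all $a,b$,*
$$|\langle A,\varphi_a\otimes\varphi_b\rangle|\le\|A_a\|\,\chi_{I,m}+\beta R_I.$$

*Proof.* First,
$$|\langle\Pi_mA,\varphi_a\otimes\varphi_b\rangle|=|\langle A_a,\Pi_m\varphi_b\rangle|\le\|A_a\|\,\chi_{I,m}.$$
Let $B=A-\Pi_mA$. The operators $\Gamma_k=\Pi_k^*\Pi_k$ are increasing orthogonal projections that commute with $\Pi_m$. We have $\Gamma_mB=0$ and $\|B-\Gamma_kB\|\le\|A-\Gamma_kA\|\le\beta2^{-k}$. Thus
$$B=\sum_{k\ge m}(\Gamma_{k+1}-\Gamma_k)B.$$
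The $k$th term has norm at most $\beta2^{-k}$ and lies in the range of $\Gamma_{k+1}$. Its inner product with $\varphi_a\otimes\varphi_b$ is therefore at most $\beta2^{-k}\|\Pi^*_{k+1}\varphi_a\|\,\|\Pi_{k+1}\varphi_b\|$ in absolute value. Sum over $k$. ∎

To apply this to $F$, we need to control $F_a$. For an interval $J$, let $g_J(v)=\mathbb E_{u\in J}F(u,v)$. At the interval $I$, we have $F_a=g_{I_a}-g_I$. Put
$$q_I^2=\frac13\sum_a\|g_{I_a}-g_I\|^2.$$

**Lemma 9** (Quadratic variation). *We have $\sum_I|I|\,q_I^2\le CK$.*

*Proof.* Let $U(I)=\mathbb E_{v\in I}\,g_I(v)^2$, which lies in $[0,1]$. Working at $I$, we have $U(I_a)=\langle g_{I_a}^2,1+\varphi_a\rangle$. Also $\frac13\sum_ag_{I_a}=g_I$ and $\sum_a\varphi_a=0$. These identities give
$$\frac13\sum_aU(I_a)-U(I)=q_I^2+\frac13\sum_a\langle g_{I_a}^2-g_I^2,\varphi_a\rangle.\tag{7}$$

We bound the last term by chaining. Fix $a$, and put $w=g_{I_a}+g_I$ and $A(u,v)=F(u,v)w(v)$. Then $0\le w\le2$ and $A_a=g_{I_a}^2-g_I^2$. In particular,
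$$\langle g_{I_a}^2-g_I^2,\varphi_a\rangle=\langle A,\varphi_a\otimes\varphi_a\rangle,\qquad\|A_a\|\le2\|g_{I_a}-g_I\|.$$
Since $w$ depends only on $v$, Lemma 7(a) for the transpose gives $\|A-\Pi_k^*A\|\le6\cdot2^{-k}$. Since $w$ is a sum of two averages of functions $F(u,\cdot)$, Lemma 7(a) also gives $\|w-\Pi_kw\|\le6\cdot2^{-k}$. The product $(\Pi_kF)(\Pi_kw)$ lies in the range of $\Pi_k$, so
$$\|A-\Pi_kA\|\le\|(F-\Pi_kF)w\|+\|(\Pi_kF)(w-\Pi_kw)\|\le12\cdot2^{-k}.$$
Thus Lemma 8 applies with $\beta=18$. Averaging over $a$, the last term of (7) has absolute value at most
$$2q_I\chi_{I,m}+18R_I\le\tfrac12q_I^2+2\chi_{I,m}^2+18R_I.$$
It follows that
$$q_I^2\le2\Big(\frac13\sum_aU(I_a)-U(I)\Big)+4\chi_{I,m}^2+36R_I.$$
Multiply by $|I|$ and sum over the first $n$ generations. The terms involving $U$ telescope and contribute at most $2$. Lemma 7(b) and (6) bound the others by $C(e_m+S)$, independently of $n$. ∎

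*Proof of Proposition 6.* By Lemma 7(a), we may apply Lemma 8 to $F$ with $\beta=6$. This gives
$$\Delta_I\le\sqrt3\,q_I\chi_{I,m}+6R_I\le q_I^2+\chi_{I,m}^2+6R_I.$$
Multiply by $|I|$ and sum, using Lemma 9, Lemma 7(b) and (6). ∎

### 4.3 Proof of Theorem 3

We recover the kernel $1/(i-j)$ by averaging over translations and dilations of the grid, following an idea of Petermichl (2000).

Fix $x_1,\dots,x_N$ and $y_1,\dots,y_N$, and read their indices modulo $N$. Define $F(u,v)=\mathcal H(x_{\lceil u\rceil},y_{\lceil v\rceil})$ on $\mathbb R^2$. For every bounded interval $I$, the restriction of $F$ to $I\times I$ is a rescaled arrangement of $\mathcal H$.

Write $F(J,J')$ for the mean of $F$ on $J\times J'$. For $I=[z,z+3\lambda)$, put
$$c(z,\lambda)=\sum_{a\in\mathbb Z/3\mathbb Z}\big(F(I_{a+1},I_a)-F(I_a,I_{a+1})\big),\qquad\Theta(\lambda)=\int_0^Nc(z,\lambda)\,dz.$$
Expand $F(I_a,I_b)=\langle F,(1+\varphi_a)\otimes(1+\varphi_b)\rangle$. Terms depending on at most one index cancel in the cyclic sum, so $|c(z,\lambda)|\le6\Delta_I$. Proposition 6, applied inside $I$, now gives
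$$\sum_{n\ge0}3^{-n}\sum_{t=0}^{3^n-1}\big|c(z+3t\lambda3^{-n},\lambda3^{-n})\big|\le CK.$$
Integrating over $z\in[0,N]$ and using periodicity, we get $\sum_n|\Theta(\lambda3^{-n})|\le CKN$. Integrating this over $\lambda\in[N/3,N]$ against $d\lambda/\lambda$ gives
$$\int_0^N|\Theta(\lambda)|\,\frac{d\lambda}\lambda\le CKN.\tag{8}$$

It remains to identify the corresponding signed integral. For $t\ge0$, let
$$\psi(t)=\int_0^N\big(F(v+t,v)-F(v,v+t)\big)\,dv.$$
The integrand vanishes when $\lceil v+t\rceil=\lceil v\rceil$, so $|\psi(t)|\le N\min\{1,t\}$. Hence $\Psi(r)=\int_0^r\psi(t)\,dt/t$ converges absolutely, and
$$|\Psi(N\tau)-\Psi(N)|\le N|\log\tau|\qquad\text{for all }\tau>0.$$

Let $\Lambda(\tau)=\max\{0,1-|\tau|\}$. This is the density of the difference of two independent uniform points of $[0,1]$. The sum defining $c$ contains two pairs of adjacent thirds with positive sign, and the pair of outer thirds with negative sign. Therefore
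$$\Theta(\lambda)=\int_0^3\psi(\lambda\tau)\kappa(\tau)\,d\tau,\qquad\kappa(\tau)=2\Lambda(\tau-1)-\Lambda(\tau-2).$$
Since $\int\kappa=1$ and $\int_0^3|\kappa(\tau)\log\tau|\,d\tau$ is finite, Fubini's theorem gives
$$\int_0^N\Theta(\lambda)\,\frac{d\lambda}\lambda=\int_0^3\kappa(\tau)\Psi(N\tau)\,d\tau=\Psi(N)+O(N).$$
By (8), $|\Psi(N)|\le CKN$.

Finally, $\psi$ is linear between consecutive integers and vanishes at $0$ and $N$. So $\psi(t)=\sum_{n=1}^{N-1}\psi(n)\Lambda(t-n)$ on $[0,N]$. As $\int_0^\infty\Lambda(t-n)\,dt/t=1/n+O(1/n^2)$, we obtain
$$\Psi(N)=\sum_{n=1}^{N-1}\frac1n\sum_{j=1}^N\big(\mathcal H(x_{j+n},y_j)-\mathcal H(x_j,y_{j+n})\big)+O(N).$$
For each $n$, exactly $n$ terms have $j+n>N$. Deleting all of them changes the total by at most $N$. What remains is $\sum_{i\ne j}\mathcal H(x_i,y_j)/(i-j)$. Since $K\ge1$, this sum is at most $CKN$ in absolute value. ∎

## 5 Ladders in other statistical classes

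### 5.1 Real-valued families

For real-valued classes, the bound depends on how fast the dimensions grow at small scales.

**Theorem 10.** *Let $D\ge1$ and $p\ge0$. Suppose that every member of a measurable family $\mathcal F$, and its dual, satisfies $\mathrm{sfat}_\epsilon\le D\epsilon^{-p}$ for all $0<\epsilon\le1$. Then, with $C_p$ depending only on $p$,*
$$\log\mathrm{Lad}_\gamma(\mathbb E\mathcal F)\le\begin{cases}C_p\,D\,\gamma^{-1}&\text{if }p<1,\\ C_p\,D\,\gamma^{-p}\log^{p+1}(2/\gamma)&\text{if }p\ge1.\end{cases}$$

*Proof.* If $p<1$, then $K_0(\mathcal H_\omega)\le C_pD$. The claim follows from Theorem 3 and Lemma 2.

Let $p\ge1$, and restrict the family to a $\gamma$-ladder of length $N$. At scale $2^{-k}$, both dimensions are now at most $\min\{D2^{kp},\log_2N\}$. Fix $n\ge1$. In $K_0$, use the first bound for $k<n$ and the second for $k\ge n$. By (2), Theorem 3 and Lemma 2,
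$$\gamma(\log N-1)\le C_1\big(Dn^22^{n(p-1)}+n2^{-n}\log N\big).$$
Choose the least $n\ge1$ with $C_1n2^{-n}\le\gamma/2$. Then $n=O(\log(2/\gamma))$ and $2^n=O(\gamma^{-1}\log(2/\gamma))$. Absorbing the last term into the left side proves the claim. ∎

Example 3.1 shows that the power of $1/\gamma$ is optimal for $p\le1$. The next example does so for $p>1$, where the Hilbert inequality itself fails.

**Example 5.1.** Take a union of orders with one block of size $2^n$ for each $n\ge1$. Multiply the values on that block by $n^{-1/p}$, and call the resulting class $\mathcal L_p$. Only points in blocks with $n\le\epsilon^{-p}$ can occur in an $\epsilon$-shattered tree. By Example 3.1, both $\mathcal L_p$ and its dual therefore have $\mathrm{sfat}_\epsilon\le\epsilon^{-p}$. On the other hand,
$$\mathrm{Thr}_{0,\gamma}(\mathcal L_p)\ge2^{\lfloor\gamma^{-p}\rfloor},\qquad\mathrm{Hil}(\mathcal L_p)\ge\sup_n\,n^{-1/p}(n\log2-1).$$
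The last quantity is infinite when $p>1$.

The case $p=2$ shows that Rademacher width cannot detect our inequality. Follow an $X$-valued tree of depth $T$ using random signs $\sigma_1,\dots,\sigma_T$, and let $z_1,\dots,z_T$ be the points visited. For each of the $2^n$ hypotheses $h$ of the $n$th block of $\mathcal L_2$, Azuma's inequality gives
$$\Pr\Big[\sum_t\sigma_th(z_t)>\lambda\sqrt T\Big]\le\exp(-n\lambda^2/2).$$
For $\lambda\ge2$, the sum of these bounds over all hypotheses is $O(\exp(-\lambda^2/2))$. Thus $\mathcal L_2$, and by symmetry its dual, has sequential Rademacher width $O(\sqrt T)$, as a Littlestone class does. But its Hilbert constant is infinite. Since $\mathrm{Hil}$ is a seminorm, $\mathcal L_2$ is not a finite linear combination of expectation classes of concept families with bounded Littlestone dimension.

### 5.2 The distribution class

Randomizing only the parameter of one fixed class creates much less order. The upper bound below is a short application of the good sets of Malliaris and Shelah (2014).

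**Proposition 11.** *If a concept class $\mathcal H$ has dual dimension at most $d^*\ge1$, then for all $r$,*
$$\mathrm{Thr}_{r,r+\gamma}(\mathrm{Distr}_{\mathcal H})\le2(4/\gamma)^{d^*}.$$
*For each $\gamma\le1/d^*$, some such class has $\mathrm{Thr}_{0,\gamma}(\mathrm{Distr}_{\mathcal H})\ge\lfloor1/(d^*\gamma)\rfloor^{d^*}$.*

*Proof.* Let $x_1,\dots,x_N$ and $\mu_1,\dots,\mu_N$ witness threshold dimension at least $N$. Start with $J=\{1,\dots,N\}$. Suppose a concept splits $J$, according to its values on the $x_i$, into two parts of size at least $\gamma|J|/4$. By (1), one part has smaller dual dimension. Replace $J$ by that part. After at most $d^*$ steps no such split exists, and $|J|\ge(\gamma/4)^{d^*}N$.

Suppose $|J|\ge3$, and let $j$ be a median element of $J$. The sets $J^-$ and $J^+$ of indices below and above $j$ each have size at least $|J|/4$. Every concept is constant on $J$ outside fewer than $\gamma|J|/4$ indices. So its means on $J^+$ and $J^-$ differ by less than $\gamma$. The same holds after integration against $\mu_j$, contrary to the choice of $\mu_j$. Hence $|J|\le2$, which proves the upper bound.

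For the lower bound, put $B=\lfloor1/(d^*\gamma)\rfloor$ and order $X=\{0,\dots,B-1\}^{d^*}$ lexicographically. The concepts are the empty set and the sets of words with a given nonempty prefix. A learner for the dual class can predict membership only for prefixes of the longest prefix confirmed so far. Each mistake lengthens that prefix, so the dual dimension is at most $d^*$.

Each set $\{x:x>y\}$ is a disjoint union of at most $d^*B$ concepts. Give each of these weight $1/(d^*B)\ge\gamma$, and give the remaining weight to the empty set. The resulting hypothesis is at least $\gamma$ above $y$ and is zero elsewhere. ∎

This separates the two constructions. Take the disjoint union of the families in Example 3.1 for $d=1$ and all $L$, choosing their members independently. Both dimensions remain at most $1$, and the expectation class has $\mathrm{Thr}_{0,\gamma}\ge2^{\lfloor1/\gamma\rfloor}$ for every $\gamma$. By Proposition 11 and Fact 1, it is not a restriction of the distribution class of any online learnable concept class.

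## 6 Related work

Preservation of stability under averaging is due to Ben Yaacov and Keisler (2009), and to Ben Yaacov (2013) in the real-valued case. We use the formulation of Anderson and Benedikt (2025). Their bounds on width, which for concept classes rest on Alon et al. (2021), give the third column of Table 1.

The closest explicit bound we know is that of Assos et al. (2023). They bound the threshold dimension by $\exp(O(\mathrm{sfat}_{\gamma/C}/\gamma^2))$ when the points, the parameters, or both independently are randomized. These constructions are special cases of expectation classes, so our upper bounds apply to them. Our lower bound in Theorem 1 uses shared randomness. Stability under independent randomization is also studied by d'Elbée and Gannon (2026). For recent work comparing trees, ladders and dual dimensions within a single class, see Conant and Terry (2026a) and Hatami and Lalov (2026).

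Testing a linear order against the Hilbert kernel is classical in the study of triangular truncation (Kwapień and Pełczyński, 1970). For averages of combinatorial rectangles, our question is closely related to the discrepancy of Greater-Than, determined asymptotically by Srinivasan and Yehudayoff (2023). Deducing bounds for the Hilbert transform from martingale estimates goes back to Burkholder (1983), and Section 4.3 uses a triadic version of the averaging in Petermichl (2000). Example 5.1 parallels Pisier's (1975) theorem that super-reflexivity does not imply unconditionality of martingale differences. Corollary 4 shows that stability does suffice for the Hilbert inequality when the values are Boolean.

The predictor in Lemma 7 is Littlestone's (1988) standard optimal algorithm, in a real-valued form like that of Rakhlin et al. (2015). At a single interval, Lemma 7(a) is a weak form of stable regularity (Malliaris and Shelah, 2014; Conant and Terry, 2026b). Entropy as a potential for regularity arguments appears in Tao (2006). The new ingredient is Lemma 7(b), which bounds the total cost over all intervals at once. The dynamic covers of Alon et al. (2021) and Shao and Tao (2026) are similar in spirit. They control the average error along a sequence of points, whereas we need an approximation at every interval.

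## 7 Conclusions

We have determined how much order an average of stable concept classes can encode. When both Littlestone dimensions are at most $d$, the longest possible ladder with gap $\gamma$ has length $\exp(\Theta(d/\gamma))$, although trees can have depth of order $1/\gamma^2$. The bound comes from a Hilbert inequality that characterizes online learnable concept classes and that sequential Rademacher width does not imply.

When the dual dimension is much larger than $d$, our upper and lower exponents differ by a factor of order $\log(2+\min\{d^*/d,1/\gamma\})$. We do not know whether every concept class of Littlestone dimension $d\geq1$ has Hilbert constant $O(d)$, which would close this gap. We also leave open whether the Hilbert constant must be finite in the borderline case $p=1$ of Theorem 10. Finally, Anderson and Benedikt consider a second threshold dimension, requiring only $|h_j(x_i)-h_i(x_j)|\ge\gamma$. Our test needs a consistent sign, and we have not determined the worst case for that version.
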